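\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\HP}{\mathbb{HP}}
\newcommand{\OP}{\mathbb{OP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
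\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Sharp discrepancy asymptotics for the harmonic ensemble]{Sharp discrepancy asymptotics for the harmonic ensemble on compact two-point homogeneous spaces of dimension at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the $L^\infty$ ball discrepancy of the harmonic ensemble, up to the size of its random fluctuations, on every compact, connected two-point homogeneous space of dimension $D\ge2$. For $N$ points it equals
\[
(N^{1-1/D})^{1/2}\bigl(A_1\log N+A_2\log\log N+A_3\log\log\log N+O_{\Prob}(1)\bigr),
\]
with explicit nonzero constants. In particular, the upper bound of Beltr\'an, Etayo, Gigante, L\'opez-G\'omez and Matzke has the right order. The proof compares the discrepancy of any projection determinantal process of constant intensity on these spaces with the supremum of a Gaussian field. The comparison also refines the general upper bound of those authors to one whose leading term is attained, both by the harmonic ensemble and by the projective ensemble on $\CP^d$, $d\ge2$.
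\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Discrepancy}

Let $\Omega$ be one of the spaces $\Sph^d$, $\RP^d$, $\CP^d$, $\HP^d$, $\OP^2$. We always assume that its real dimension $D$ is at least $2$, and we normalize the measure and the distance so that $\vol(\Omega)=1$ and $\diam(\Omega)=\pi$. Given $x_1,\dots,x_N\in\Omega$, let $N_A$ count the points in a set $A$. The \emph{discrepancy} of the configuration is
\[
\Disc=\sup_{A\in\mathcal A}|N_A-N\vol(A)|,
\]
where $\mathcal A$ is the family of open metric balls.

By theorems of Beck for spheres \cite{BeckChen} and Skriganov in general \cite[Theorem 2.2]{Skriganov}, there are a finite measure $\eta$ on $\mathcal A$ and $c>0$ such that every configuration satisfies
\begin{equation}\label{eq:Beck}
\int_{\mathcal A}|N_A-N\vol(A)|^2\dd\eta(A)\ge cN^{1-1/D}.
\end{equation}
Beck's random construction on the sphere has $\Disc=O((N^{1-1/D}\log N)^{1/2})$. Alishahi and Zamani \cite{AZ} proved the same bound for the spherical ensemble on $\Sph^2$, which is a determinantal point process (DPP). For the harmonic ensemble on spheres, Beltr\'an, Marzo and Ortega-Cerd\`a \cite{BMO} obtained $\Disc=O((N^{1-1/D})^{1/2}\log N)$.

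Our starting point is the work of Beltr\'an, Etayo, Gigante, L\'opez-G\'omez and Matzke \cite{BEGLM}. Its main theorem says that a homogeneous DPP on $\Omega$ satisfies, for each $M>0$ and with probability at least $1-N^{-M}$,
\begin{equation}\label{eq:old}
\Disc=O\bigl(\log N+(V\log N)^{1/2}\bigr),\qquad V\coloneqq\sup_{A\in\mathcal A}\Var(N_A).
\end{equation}
From this they extend the bound of \cite{BMO} to every $\Omega$, and the bound of \cite{AZ} to the projective ensemble on $\CP^d$.

For the harmonic ensemble, the lower bounds that we know of come from the $L^2$ discrepancy \cite{BGM} or from the variance of a single set \cite{LMO}. They are smaller than the upper bound by a factor $\sqrt{\log N}$. We close this gap and then compute $\Disc$ up to the scale on which it fluctuates.

The situation on the circle, which we exclude, is well understood. There the harmonic ensemble is the circular unitary ensemble. The leading order of the extremes of its counting function is due to Arguin, Belius and Bourgade \cite{ABB}, and tightness to Chhaibi, Madaule and Najnudel \cite{CMN}. Their proofs use Toeplitz determinants or orthogonal polynomials on the circle.

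\subsection{Determinantal point processes}

We refer to \cite[Chapter 4]{HKPV} for background. Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of a subspace $H\subset L^2(\Omega)$. We write $K$ both for the kernel $K(x,y)=\sum_i\varphi_i(x)\overline{\varphi_i(y)}$ and for the orthogonal projection onto $H$. The associated \emph{projection DPP} consists of $N$ points with joint density $|\Psi|^2$, where
\[
\Psi(x_1,\dots,x_N)=(N!)^{-1/2}\det(\varphi_i(x_j)).
\]
It has \emph{constant intensity} if $K(x,x)\equiv N$, as is the case for the homogeneous processes of \cite{BEGLM}. Then $\E N_A=N\vol(A)$. For bounded real functions $f,g$, also viewed as multiplication operators,
\begin{equation}\label{eq:cov}
\begin{split}
\Cov\Bigl(\sum_if(x_i),\sum_ig(x_i)\Bigr)&=\Tr\bigl(Kf(I-K)gK\bigr)\\
&=\frac12\iint(f(x)-f(y))(g(x)-g(y))|K(x,y)|^2\dd x\dd y.
\end{split}
\end{equation}

\subsubsection{The harmonic ensemble}

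Let $\alpha=D/2-1$, and let $\beta=\alpha,-1/2,0,1,3$ for $\Sph^d,\RP^d,\CP^d,\HP^d,\OP^2$, respectively. The distance from a fixed point to a uniform random point has density
\[
a(r)=\frac{\Gamma(\alpha+\beta+2)}{\Gamma(\alpha+1)\Gamma(\beta+1)}\sin^{2\alpha+1}(r/2)\cos^{2\beta+1}(r/2),\qquad0\le r\le\pi.
\]
This function has a unique maximum point $r_*$, where $a'(r_*)=0$ and $a''(r_*)<0$. We have $r_*=\pi$ for $\RP^d$ and $0<r_*<\pi$ otherwise. With $0^0=1$, the maximum is
\[
a_*=\frac{\Gamma(\alpha+\beta+2)}{\Gamma(\alpha+1)\Gamma(\beta+1)}\,\frac{(\alpha+\frac12)^{\alpha+\frac12}(\beta+\frac12)^{\beta+\frac12}}{(\alpha+\beta+1)^{\alpha+\beta+1}}.
\]
The harmonic ensemble of degree $L$ \cite{BMO,ADGMS} is obtained when $H$ is the sum of the first $L+1$ eigenspaces of the Laplacian. In terms of $\theta=\dist(x,y)$, Jacobi polynomials and Pochhammer symbols, its kernel and number of points are
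\[
K_L(\theta)=\frac{(\alpha+\beta+2)_L}{(\beta+1)_L}P_L^{(\alpha+1,\beta)}(\cos\theta),\qquad N=\frac{\Gamma(\beta+1)\,L^D\,(1+O(1/L))}{\Gamma(\alpha+\beta+2)\Gamma(\alpha+2)}.
\]

\subsubsection{The projective ensemble}

This process on $\CP^d$ was introduced in \cite{BE}. It has $N=\binom{d+L}{d}$ points, and in our normalization $|K(x,y)|=N\cos^L(\theta/2)$.

\subsection{Main results}

Given a projection DPP of constant intensity, let $(G_A)_{A\in\mathcal A}$ be the centered Gaussian field with the same covariance as $(N_A)_{A\in\mathcal A}$. We take a version that is continuous in the center and the radius, and put $\G=\sup_A|G_A|$. Our general tool is a comparison in both directions.

\begin{theorem}\label{th:comparison}
Let $M>0$. There are $C,N_0$, depending only on $\Omega$ and $M$, such that the following holds for every projection DPP of constant intensity on $\Omega$ with $N\ge N_0$ points. If $0<\varepsilon\le1$ and $\delta=C\varepsilon^{-1}V^{1/3}\log N$, then
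\[
\Prob(\Disc>t+\delta)\le(1+C\varepsilon^3)\,\Prob(\G>t)+N^{-M}\qquad\text{for all }t\in\R.
\]
The same inequality holds with $\Disc$ and $\G$ interchanged.
\end{theorem}

Taking expectations in \eqref{eq:Beck} gives $V\ge cN^{1/2}$, so $V^{1/3}\log N$ is smaller than $\sqrt V$ by a power of $N$. A first consequence is a refinement of \eqref{eq:old}.

\begin{corollary}\label{cor:general}
In the setting of Theorem \ref{th:comparison}, let $0\le z\le M\log N$. With probability at least $1-e^{-z}$,
\[
\Disc\le\Bigl(2V\bigl((D+1)\log(N/V)+z\bigr)\Bigr)^{1/2}+C\sqrt V.
\]
\end{corollary}

We turn to the harmonic ensemble. Put $\gamma_n=\sqrt{2n}$, $\gamma=\gamma_{D+1}$, and
\[
\sigma_L^2=\frac{\Gamma(D/2+1)}{\pi^{3/2}\,\Gamma((D+1)/2)}\,\frac{a_*N}{L}.
\]
Thus $\sigma_L$ is a constant multiple of $(N^{1-1/D})^{1/2}(1+O(1/L))$. If $\Omega$ is not a real projective space, let
\[
m_L=\gamma\log L-\Bigl(\frac3{2\gamma}+\frac{\gamma-\gamma_D}2\Bigr)\log\log L-\frac3{2\gamma_D}\log\log\log L.
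\]
If $\Omega=\RP^d$, let
\[
m_L=\gamma\log L-\frac{D+5}{2\gamma}\log\log L+\frac1\gamma\log\log\log L.
\]
The following theorem is the principal result of the paper.

\begin{theorem}\label{th:harmonic}
For the harmonic ensemble on $\Omega$, with $D\ge2$, the random variables $\Disc/\sigma_L-m_L$ are tight as $L\to\infty$. Every subsequential limit law has a bounded density.
\end{theorem}

By the second assertion, no deterministic centering reduces the error to $o(\sigma_L)$. We do not prove that the limit law is unique. Writing $O_{\Prob}(1)$ for a tight sequence, on $\Sph^2$ the theorem reads
\[
\Disc=\frac{N^{1/4}}\pi\Bigl(\frac{\sqrt6}2\log N-\Bigl(\frac{3\sqrt6}4-1\Bigr)\log\log N-\frac34\log\log\log N+O_{\Prob}(1)\Bigr).
\]
We also find the best constant at the probability level used in \cite{BEGLM}.

\begin{theorem}\label{th:tail}
For the harmonic ensemble on $\Omega$, with $D\ge2$, and every fixed $y>\gamma$,
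\[
\Prob(\Disc>y\,\sigma_L\log L)=L^{D+1-y^2/2+o(1)}.
\]
Hence, for fixed $M>0$, the smallest bound for $\Disc$ that holds with probability at least $1-N^{-M}$ is $\bigl(\sqrt{2(D+1+DM)}+o(1)\bigr)\sigma_L\log L$.
\end{theorem}

Since $V\sim\sigma_L^2\log L$ by Proposition \ref{prop:cov} below, Corollary \ref{cor:general} with $z=M\log N$ is asymptotically optimal for every $M$. Its leading term is also attained by the projective ensemble.

\begin{theorem}\label{th:projective}
For the projective ensemble on $\CP^d$, $d\ge2$, we have $V\sim a_*N/\sqrt{\pi L}$, and $\Disc/\sqrt{(2d+1)V\log L}\to1$ in probability.
\end{theorem}

The shape of $m_L$ has the following explanation. The field $G/\sigma_L$ is logarithmically correlated in the $D+1$ parameters of a ball, and its variance is governed by $a(r)$. Only radii at distance $O((\log L)^{-1/2})$ from $r_*$ compete for the maximum. They form a thin slab, which is $D$-dimensional at large scales and $(D+1)$-dimensional at small ones. On $\RP^d$ the field vanishes at $r=r_*$, and this removes its large scale part.

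Several ingredients have precedents. The central limit theorem for a single linear statistic is due to Soshnikov \cite{Soshnikov}. Deleporte and Lambert \cite{DL} found variance asymptotics and a joint Gaussian limit for finitely many fixed sets, for free fermions in $\R^n$. Smoothing a maximum and interpolating with a Gaussian vector is the method used by Chernozhukov, Chetverikov and Kato \cite{CCK} for independent sums, and bounding cyclic traces by two Hilbert--Schmidt norms appears in \cite{BD}. For Gaussian fields we use the lattice estimates of Ding, Roy and Zeitouni \cite{DRZ}, together with comparison arguments in the manner of \cite{BZ,Acosta}.

Section \ref{sec:general} contains the proofs of Theorem \ref{th:comparison} and Corollary \ref{cor:general}. Section \ref{sec:cov} computes the covariance of the harmonic ensemble, and Section \ref{sec:slab} studies Gaussian maxima on slabs. These are combined in Section \ref{sec:harmonic}. Section \ref{sec:projective} treats the projective ensemble.

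\section{A Gaussian comparison for the discrepancy. Proof of Theorem \ref{th:comparison}}\label{sec:general}

The positive constants $C,c$ may change from line to line, and never depend on $N$ or $L$. We index the balls $B_u=B(x,r)$ by $u=(x,r)\in\U=\Omega\times[0,4]$, and write $G_u=G_{B_u}$ and $\rho(u,u')=\dist(x,x')+|r-r'|$. By \eqref{eq:cov}, $V\le N$ and
\begin{equation}\label{eq:increments}
\E(G_u-G_{u'})^2\le N\vol(B_u\triangle B_{u'})\le CN\rho(u,u').
\end{equation}

We use four classical facts about centered Gaussian fields \cite[Chapters 1 and 2]{AT}.
\begin{itemize}
\item \emph{Slepian.} If $X$ and $X'$ have equal variances and $\E X_uX_{u'}\ge\E X'_uX'_{u'}$ for all $u,u'$, then $\sup X'$ stochastically dominates $\sup X$.
\item \emph{Sudakov--Fernique.} If $\E(X_u-X_{u'})^2\le\E(X'_u-X'_{u'})^2$ for all $u,u'$, then $\E\sup X\le\E\sup X'$.
\item \emph{Borell.} If all variances are at most $s^2$, then for $t\ge0$ each of the events $\pm(\sup X-\E\sup X)>t$ has probability at most $e^{-t^2/2s^2}$.
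\item \emph{Dudley.} If $\E(X_u-X_{u'})^2\le\Lambda\rho(u,u')$, then $X$ has a continuous version, and its expected supremum over a set of diameter $\eta$ is at most $C\sqrt{\Lambda\eta}$.
\end{itemize}
Cover $\U$ by $C\eta^{-D-1}$ sets of diameter $\eta\le1$ and apply the last two facts on each. If $\E G_u^2\le s^2$ on $E\subset\U$, we get
\begin{equation}\label{eq:union}
\Prob\Bigl(\sup_E|G|>t+C\sqrt{N\eta}\Bigr)\le C\eta^{-D-1}e^{-t^2/2s^2},\qquad t\ge0.
\end{equation}

Fix a measurable map $f=(f_1,\dots,f_p)\colon\Omega\to[-1,1]^p$. For a tuple $\mathbf x$ of points let $S(\mathbf x)=\sum_if(x_i)$. Let $S$ be the value of this sum on the DPP, $W=S-\E S$, and $\Sigma$ the covariance matrix of $W$. Assume that $\Sigma_{jj}\le V$ for all $j$. For bounded measurable $F\colon\R^p\to\R$ and $x,y,z\in\Omega$, define
\begin{gather*}
\nabla_zF(w)=F(w+f(z))-F(w),\\
R_F(x,y)=N\int_{\Omega^{N-1}}\Psi(x,\mathbf y)\overline{\Psi(y,\mathbf y)}F(S(\mathbf y))\dd\mathbf y.
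\end{gather*}

\begin{lemma}\label{lem:recursion}
We have
\[
R_F(x,y)=K(x,y)\,\E F(S)-\int K(x,z)R_{\nabla_zF}(z,y)\dd z.
\]
\end{lemma}

\begin{proof}
Let $\mathbf x^{i\to y}$ be the $N$-tuple $\mathbf x$ with $x_i$ replaced by $y$. For $\phi\in H$, the determinant with rows $\phi,\varphi_1,\dots,\varphi_N$ and columns $y,x_1,\dots,x_N$ vanishes. Expanding along the first row gives $\sum_i\phi(x_i)\Psi(\mathbf x^{i\to y})=\phi(y)\Psi(\mathbf x)$. Take $\phi=K(\cdot,x)$ and conjugate. By the antisymmetry of $\Psi$,
\begin{align*}
\int K(x,z)R_{F+\nabla_zF}(z,y)\dd z&=\int_{\Omega^N}\Psi(\mathbf x)F(S(\mathbf x))\sum_iK(x,x_i)\overline{\Psi(\mathbf x^{i\to y})}\dd\mathbf x\\
&=K(x,y)\,\E F(S).
\end{align*}
Finally, $\int K(x,z)R_F(z,y)\dd z=R_F(x,y)$, because $\Psi(\cdot,\mathbf y)\in H$.
\end{proof}

Iterating this identity gives an approximate Gaussian integration by parts. For smooth $F$, let
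\[
[F]_\ell(w)=\frac1{\ell!}\sum_{j_1,\dots,j_\ell}|\partial_{j_1}\cdots\partial_{j_\ell}F(w)|.
\]
This is the sum of the absolute values of the Taylor coefficients of degree $\ell$ at $w$.

\begin{lemma}\label{lem:parts}
Let $m\ge2$ be an integer, let $F_1,\dots,F_p$ be smooth and bounded, and put $Q_\ell=\sum_j[F_j]_\ell$. Suppose that $\sup Q_\ell=O((2m)^{-\ell})$. Then
\begin{multline*}
\Bigl|\sum_j\E\bigl(W_jF_j(S)\bigr)-\sum_{i,j}\Sigma_{ij}\E\,\partial_iF_j(S)\Bigr|\\
\le V\sum_{\ell\ge2}\ell m^{\ell+1}\E Q_\ell(S)+2N\sum_{\ell\ge m}m^\ell\sup Q_\ell.
\end{multline*}
\end{lemma}

\begin{proof}
Fix $j$, and write $F=F_j$ and $\nabla^k=\nabla_{z_1}\cdots\nabla_{z_k}$. By symmetry,
\[
\E(S_jF(S))=\int f_j(x)R_F(x,x)\dd x+\int f_j(z_1)R_{\nabla_{z_1}F}(z_1,z_1)\dd z_1.
\]
Apply Lemma \ref{lem:recursion} $m$ times in the first integral and $m-1$ times in the second. The term without differences is $\E S_j\,\E F(S)$. Hence $\E(W_jF(S))$ is the sum over $1\le k<m$ of $(-1)^{k-1}$ times
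\begin{multline}\label{eq:kterm}
\int\Bigl(f_j(z_1)K(z_1,z_2)\cdots K(z_k,z_1)\\
-\int f_j(x)K(x,z_1)\cdots K(z_k,x)\dd x\Bigr)\E\nabla^kF(S)\dd\mathbf z,
\end{multline}
plus two remainders which, up to sign, are
\begin{equation}\label{eq:remainders}
\begin{gathered}
\int f_j(x)K(x,z_1)\cdots K(z_{m-1},z_m)R_{\nabla^mF}(z_m,x)\dd\mathbf z\dd x,\\
\int f_j(z_1)K(z_1,z_2)\cdots K(z_{m-1},z_m)R_{\nabla^mF}(z_m,z_1)\dd\mathbf z.
\end{gathered}
\end{equation}

By hypothesis, the Taylor series of $F$ at $w$ converges absolutely to $F(w+v)$ when $\|v\|_\infty\le m$. For $k\le m$, inclusion and exclusion therefore gives
\[
\nabla^kF(w)=\sum_{\ell\ge k}\frac1{\ell!}\sum_{j_1,\dots,j_\ell}\partial_{j_1}\cdots\partial_{j_\ell}F(w)\sum_\tau\prod_{s=1}^\ell f_{j_s}(z_{\tau(s)}),
\]
where $\tau$ runs over the surjections $\{1,\dots,\ell\}\to\{1,\dots,k\}$. There are at most $m^\ell$ of them. Each product has the form $g_1(z_1)\cdots g_k(z_k)$, where every $g_i$ is a product of at most $\ell$ components of $f$.

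Integrating such a product against the bracket in \eqref{eq:kterm} gives
\[
\Tr\bigl(Kf_j(I-K)\cdot(I-K)g_1K\cdot g_2K\cdots g_kK\bigr).
\]
For $k=\ell=1$ and $g_1=f_i$, this trace is $\Sigma_{ij}$. In general its modulus is at most $\|(I-K)f_jK\|_{\mathrm{HS}}\|(I-K)g_1K\|_{\mathrm{HS}}$. By \eqref{eq:cov}, the first norm is at most $\sqrt V$. The second is at most $\ell\sqrt V$, since $|g_1(x)-g_1(y)|$ is bounded by the sum of the corresponding differences of its factors. Summing over $j$, $k$ and $\ell\ge2$ gives the first error term.

In \eqref{eq:remainders}, a term $c(w)g_1(z_1)\cdots g_m(z_m)$ of $\nabla^mF$ contributes
\[
N\int c(S(\mathbf y))\bigl\langle T\Psi(\cdot,\mathbf y),\Psi(\cdot,\mathbf y)\bigr\rangle\dd\mathbf y,
\]
where $T$ is $f_jKg_1K\cdots Kg_m$ or $f_jg_1K\cdots Kg_m$. Both operators have norm at most $1$, and $\int\|\Psi(\cdot,\mathbf y)\|^2\dd\mathbf y=1$. Summing all terms under the integral sign gives the second error term.
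\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comparison}]
Let $\U'\subset\U$ consist of the pairs whose center lies in an $N^{-2}$-net of $\Omega$ and whose radius is a multiple of $N^{-2}$. Let the $f_j$ be the functions $\pm\one_{B_u}$, $u\in\U'$, so that $p\le CN^{2D+2}$. Let $Z$ be the corresponding vector of the variables $\pm G_u$, taken independent of $W$.

Each ball lies between two concentric balls from $\U'$ whose radii differ by $O(N^{-2})$. Also, by \eqref{eq:increments} and the inequalities of Dudley and Borell, outside an event of probability $Cpe^{-cN}$ we have $|G_u-G_{u'}|\le1$ whenever $u'\in\U'$ and $\rho(u,u')\le2N^{-2}$. Thus, for large $N$ and outside that event,
\begin{equation}\label{eq:net}
|\Disc-\max_jW_j|\le1,\qquad|\G-\max_jZ_j|\le1.
\end{equation}

Put $b=\varepsilon V^{-1/3}\le CN^{-1/6}$, and define
\[
\pi_j(w)=\frac{e^{b(w_j-t)}}{1+\sum_ie^{b(w_i-t)}},\qquad\Phi(w)=\sum_j\pi_j(w)\in(0,1).
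\]
Then
\[
\Phi(w+v)-\Phi(w)=(1-\Phi(w))\frac{P(v)}{1+P(v)},\qquad P(v)=\sum_j\pi_j(w)(e^{bv_j}-1).
\]
Expand in $v$, replace all coefficients by their absolute values, and set every $v_j=1/(3b)$. Since $e^{1/3}-1<1/2$, the result is at most $\Phi(w)$. Therefore
\[
[\Phi]_\ell(w)\le(3b)^\ell\Phi(w),\qquad\ell\ge1.
\]

Let $m=\lceil6M+12\rceil$, and take $N$ so large that $12mb\le1$. For $0\le\tau\le\pi/2$, put $U_\tau=W\sin\tau+Z\cos\tau$ and $\phi(\tau)=\E\Phi(U_\tau)$. We have
\[
\phi'(\tau)=\cos\tau\sum_j\E\bigl(W_j\partial_j\Phi(U_\tau)\bigr)-\sin\tau\sum_j\E\bigl(Z_j\partial_j\Phi(U_\tau)\bigr).
\]
Use Gaussian integration by parts in the second sum. In the first, condition on $Z$ and apply Lemma \ref{lem:parts} to $F_j(w)=(\partial_j\Phi)((w-\E S)\sin\tau+Z\cos\tau)$. For these functions $Q_\ell\le(\ell+1)(3b)^{\ell+1}\Phi$, with $\Phi$ evaluated at the same point. The two main terms both equal $\sin\tau\cos\tau\sum\Sigma_{ij}\E\,\partial_i\partial_j\Phi(U_\tau)$ and cancel. Hence
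\[
|\phi'(\tau)|\le CVb^3\phi(\tau)+CNb^{m+1}\le C\varepsilon^3\phi(\tau)+CN^{-M-1}.
\]
By Gronwall's inequality, $\E\Phi(W)\le(1+C\varepsilon^3)\E\Phi(Z)+CN^{-M-1}$, and the same holds with $W$ and $Z$ interchanged. For $\delta'=b^{-1}\log(pN^{M+1})$,
\[
\one_{\{\max w_j>t+\delta'\}}-N^{-M-1}\le\Phi(w)\le\one_{\{\max w_j>t-\delta'\}}+N^{-M-1}.
\]
As $t$ is arbitrary, the theorem follows from \eqref{eq:net} once $\delta\ge2\delta'+2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
Use \eqref{eq:union} with $E=\U$, $\eta=V/N$, $s^2=V$ and $t^2=2V((D+1)\log(N/V)+z+C')$, where $C'$ is a large constant. Then apply Theorem \ref{th:comparison} with $\varepsilon=1$ and exponent $M+1$, noting that $\delta\le C\sqrt V$.
\end{proof}

\section{The covariance of the harmonic ensemble}\label{sec:cov}

To include radii near $\pi$ on $\RP^d$, we work on the universal cover $\widetilde\Omega$, with volume normalized to $1$. Let $\tilde a$ be its radial density. If $\Omega=\RP^d$, then $\widetilde\Omega$ is a sphere of diameter $2\pi$, and $\tilde a(r)=\tilde a(2\pi-r)=a(r)/2$ for $r\le\pi$. Otherwise $\widetilde\Omega=\Omega$. In all cases the injectivity radius of $\widetilde\Omega$ equals its diameter. Fix a compact interval $J\subset(0,\diam\widetilde\Omega)$ of positive length centered at $r_*$.

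Let $(y,\xi)$ be uniformly distributed on the unit tangent bundle of $\widetilde\Omega$. For $0<\theta\le\pi$, put
\[
\Delta_\theta(f,g)=\E\bigl[(f(y)-f(\exp_y\theta\xi))(g(y)-g(\exp_y\theta\xi))\bigr].
\]
Functions on $\Omega$ are identified with their lifts. When $|K|$ depends only on the distance, \eqref{eq:cov} becomes
\begin{equation}\label{eq:polar}
\Cov(N_A,N_{A'})=\frac12\int_0^\pi|K(\theta)|^2a(\theta)\Delta_\theta(\one_A,\one_{A'})\dd\theta.
\end{equation}
Let $c_D=\Gamma(D/2)/(\sqrt\pi\,\Gamma((D+1)/2))$ be the mean absolute value of a coordinate of $\xi$. For $u=(x,r)\in\widetilde\Omega\times J$, let $\one_u$ be the indicator of $B(x,r)\subset\widetilde\Omega$.

\begin{lemma}\label{lem:geometry}
Every ball $A\subset\Omega$ of radius $r\le\pi$ satisfies $\Delta_\theta(\one_A,\one_A)\le c_Da(r)\theta$. There is $\rho_0>0$ such that, uniformly for $u,u'\in\widetilde\Omega\times J$ with $0<\rho=\rho(u,u')\le\rho_0$,
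\[
\Delta_\theta(\one_u,\one_u)=c_D\tilde a(r)\theta+O(\theta^2),\qquad|\Delta_\theta(\one_u,\one_{u'})|\le C\theta^{3/2}\rho^{-1/2}.
\]
\end{lemma}

\begin{proof}
The geodesic flow preserves the law of $(y,\xi)$. Thus $\E|f(y)-f(\exp_y\theta\xi)|\le c_D\theta\int|\operatorname{grad}f|$ for smooth $f$. Approximating $\one_A$ by monotone radial functions proves the first claim.

A segment of length $\theta$ starting at $y$ can cross $\partial B(x,r)$ only if $s=\dist(x,y)$ satisfies $|s-r|\le\theta$. For such $y$ and small $\theta$,
\[
\dist(x,\exp_y\theta\xi)=s+\theta\xi_1+O(\theta^2),
\]
where the radial component $\xi_1$ is independent of $s$. So exactly one endpoint lies in the ball when $s$ is between $r$ and $r-\theta\xi_1$, up to errors $O(\theta^2)$ in these limits. This proves the second claim.

For the third, the product defining $\Delta_\theta(\one_u,\one_{u'})$ vanishes unless $|s-r|\le\theta$ and $|\dist(x',y)-r'|\le\theta$. The first event has probability at most $C\theta$, so we may assume $\theta<\rho/6$. Write $y=\exp_x(s\omega)$ and $x'=\exp_xv$, with $|v|=\dist(x,x')$. The unit vector $\omega$ is uniform and independent of $s$. The two events together imply
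\begin{equation}\label{eq:sublevel}
|\chi(\omega)-r'|\le2\theta,\qquad\text{where }\chi(\omega)=\dist(\exp_x(r\omega),\exp_xv).
\end{equation}
Since $|\chi-r|\le|v|$, this forces $|v|\ge\rho/3$.

The function $\chi$ is jointly smooth in $(r,\omega,v)$ for small $v$. By the first variation formula, $\chi=r-\langle\omega,v\rangle+O(|v|^2)$ in the $C^2$ norm in $\omega$. On each meridian starting at $v/|v|$, parametrized by $\vartheta\in[0,\pi]$, we thus have $(\chi-r)/|v|=-\cos\vartheta+O(\rho_0)$ in $C^2$. For small $\rho_0$, the first derivative of this function has modulus at least $1/2$ on $[\pi/4,3\pi/4]$, and so does its second derivative on the two remaining intervals. Hence \eqref{eq:sublevel} holds on a set of $\vartheta$ of length at most $C(\theta/\rho)^{1/2}$. As $D\ge2$, the angle $\vartheta$ has a bounded density, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:weight}
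The function $w_L(\theta)=\frac{\pi L}{DN}K_L(\theta)^2a(\theta)$ satisfies
\[
w_L(\theta)\le C\theta^{-2},\qquad\int_0^\rho\theta\,w_L(\theta)\dd\theta=\log_+(L\rho)+O(1),\qquad0<\theta,\rho\le\pi.
\]
\end{lemma}

\begin{proof}
By \cite[(7.32.5) and (4.1.3)]{Szego}, $P_L^{(\alpha+1,\beta)}(\cos\theta)$ is $O(L^{\alpha+1})$ on $[0,1/L]$ and $O(L^\beta)$ on $[\pi-1/L,\pi]$. On these intervals $w_L$ is therefore $O(L^2)$ and $O(1)$, respectively. Between them, \cite[Theorem 8.21.13]{Szego} states that
\[
P_L^{(\alpha+1,\beta)}(\cos\theta)=\frac{\cos(L'\theta+\theta_0)+O(1/(L\sin\theta))}{\sqrt{\pi L}\,\sin^{\alpha+3/2}(\theta/2)\cos^{\beta+1/2}(\theta/2)},
\]
where $L'=L+(\alpha+\beta+2)/2$ and $\theta_0$ is a constant. Inserting the formulas for $K_L$, $a$ and $N$, we find
\[
w_L(\theta)=\frac{1+\cos(2L'\theta+2\theta_0)+O(1/(L\sin\theta))}{4\sin^2(\theta/2)}.
\]
Now $\theta/(4\sin^2(\theta/2))=1/\theta+O(1)$. The oscillating term contributes $O(1)$ to the integral, by integration by parts, and the error term also contributes $O(1)$.
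\end{proof}

Decrease $\rho_0$ so that $r_*\pm\rho_0\in J$. Put $q=a/a_*$, with $q(r)=0$ for $r>\pi$. Define
\[
\lambda(\rho)=\log\frac1{\max(\rho,1/L)},\qquad X_u=\frac{G_u}{\sigma_L\sqrt{q(r)}}\quad\text{for }r\in J\cap(0,\pi].
\]

\begin{proposition}\label{prop:cov}
For the harmonic ensemble, $\E G_u^2\le\sigma_L^2(q(r)\log L+C)$ on $\U$. Suppose that $r,r'\le\pi$ and
\[
\bar\rho\coloneqq\dist(x,x')+|r-r_*|+|r'-r_*|\le\rho_0,
\]
and let $\rho=\rho(u,u')$. Then $\E(X_u-X_{u'})^2\le CL\rho$, and
\[
\E X_uX_{u'}=\begin{cases}\lambda(\rho)+O(1)&\text{if }\Omega\ne\RP^d,\\ \lambda(\rho)-\lambda(\bar\rho)+O(1)&\text{if }\Omega=\RP^d.\end{cases}
\]
\end{proposition}

\begin{proof}
Let $\mathcal E(f,g)=(c_Da_*)^{-1}\int_0^\pi w_L(\theta)\Delta_\theta(f,g)\dd\theta$. Since $\sigma_L^2=Dc_Da_*N/(2\pi L)$, formula \eqref{eq:polar} says that $\Cov(N_A,N_{A'})=\sigma_L^2\mathcal E(\one_A,\one_{A'})$. The two lemmas give the variance bound at once. Combining it with \eqref{eq:increments} yields $\E(X_u-X_{u'})^2\le C(L\rho+\rho^2\log L)\le CL\rho$.

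We next work on $\widetilde\Omega\times J$, with $\tilde q=\tilde a/a_*$. The lemmas give $\mathcal E(\one_u,\one_u)=\tilde q(r)\log L+O(1)$. Let $f=\one_u-\one_{u'}$. For $\theta\le\rho$,
\[
\Delta_\theta(f,f)=c_D(\tilde a(r)+\tilde a(r'))\theta+O(\theta^{3/2}\rho^{-1/2}),
\]
while for $\theta>\rho$ we use $\Delta_\theta(f,f)\le4\int f^2\le C\rho$. By Lemma \ref{lem:weight},
\[
\mathcal E(f,f)=(\tilde q(r)+\tilde q(r'))\log_+(L\rho)+O(1).
\]
The arithmetic and geometric means of $\tilde q(r)$ and $\tilde q(r')$ differ by $O(\rho^2)$. Polarization therefore gives
\begin{equation}\label{eq:cover}
\mathcal E(\one_u,\one_{u'})=\sqrt{\tilde q(r)\tilde q(r')}\,\lambda(\rho)+O(1).
\end{equation}
This settles the case $\Omega\ne\RP^d$.

On $\RP^d$, choose lifts $\tilde x,\tilde x'$ at distance $\dist(x,x')$. The lift of $\one_{B(x,r)}$ equals $1+\one_{(\tilde x,r)}-\one_{(\tilde x,2\pi-r)}$ almost everywhere, and constants do not contribute to $\mathcal E$. Apply \eqref{eq:cover} to the four resulting terms. Each has the factor $\frac12\sqrt{q(r)q(r')}$. Two have a plus sign and parameter distance $\rho$, and two have a minus sign and parameter distance $\bar\rho$.
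\end{proof}

\section{Logarithmically correlated fields on thin slabs}\label{sec:slab}

For an integer $T\ge3$ let $[T]=\{0,\dots,T-1\}$. We call a centered Gaussian field $\varphi$ on a subset of $[T]^n$ \emph{logarithmic} if
\[
\Bigl|\E\varphi_v\varphi_{v'}-\log\frac T{\max(|v-v'|,1)}\Bigr|\le C_0
\]
for all $v,v'$. Constants in this section may depend on $n$ and $C_0$, but not on $T$. The \emph{reference field} on $[T]^n$, with covariance $\int_1^Te^{-|v-v'|/t}\dd t/t$, is logarithmic. For real $T\ge3$ put
\[
M_n(T)=\gamma_n\log T-\frac3{2\gamma_n}\log\log T.
\]
The next result is \cite[Proposition 1.1, Theorem 1.2 and Lemma 2.2]{DRZ}.

\begin{theorem}[Ding, Roy and Zeitouni]\label{th:DRZ}
For logarithmic fields on all of $[T]^n$, the variables $\max\varphi-M_n(T)$ are tight, and
\begin{align}
\Prob(\max\varphi\ge M_n(T)+z)&\le Cze^{-\gamma_nz},&&z\ge1,\label{eq:DRZup}\\
\Prob(\max\varphi>M_n(T)+z)&\ge cze^{-\gamma_nz},&&1\le z\le\sqrt{\log T}.\label{eq:DRZlow}
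\end{align}
\end{theorem}

Below, the letter $g$, with or without indices, denotes independent standard Gaussian variables. All auxiliary fields are independent of one another.

The bound \eqref{eq:DRZup} also holds for logarithmic fields on subsets of $[T]^n$. Indeed, for a large constant $A$, the covariance of $\varphi+Ag$ exceeds that of the reference field. Adding independent Gaussians of bounded variance to the reference field makes the variances equal and keeps it logarithmic. Slepian's inequality applies, and $g\ge0$ with probability $1/2$.

\begin{lemma}\label{lem:noise}
Let $\varphi$ be logarithmic on $[T]^n$ and let $b>\gamma_n$ be fixed. Let $(\xi_v)$ be independent of $\varphi$, with $\Prob(\xi_v>z)\le C_0e^{-bz}$ for $z\ge0$. Then
\[
\Prob\bigl(\max_v(\varphi_v+\xi_v)>M_n(T)+z\bigr)\le Ce^{-cz},\qquad z\ge0.
\]
\end{lemma}

\begin{proof}
Let $\mathcal N(y)$ be the number of $v$ with $\varphi_v\ge M_n(T)-y$. We claim that
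\begin{equation}\label{eq:level}
\Prob(\mathcal N(y)\ge e^{\gamma_nx})\le Cx^3e^{-(x-y)},\qquad x\ge1,\ y\ge0.
\end{equation}
Let $R=\lceil e^{x^2}\rceil$, and take reference fields $\psi^v$ on $[R]^n$. Placing $\varphi_v+\psi^v_i$ at the point $2Rv+i$ defines a logarithmic field on a subset of $[2RT]^n$. Suppose that $\mathcal N(y)\ge e^{\gamma_nx}$. By \eqref{eq:DRZlow} and independence, with conditional probability at least $c$ the maximum of the new field is at least
\[
M_n(T)-y+M_n(R)+x\ge M_n(2RT)+x-y-3\log x-C.
\]
Since \eqref{eq:DRZup} implies the bound $Ce^{-z}$ for all real $z$, this proves \eqref{eq:level}.

Choose $0<\epsilon<1/4$ with $(1+\epsilon)\gamma_n<b$. Apply \eqref{eq:level} with $x=1+(1+\epsilon)y+\epsilon z$ for $y=0,1,2,\dots$. Outside an event of probability $Ce^{-cz}$, we have $\mathcal N(y)\le Ce^{\gamma_n((1+\epsilon)y+\epsilon z)}$ for all these $y$, and $\max\varphi\le M_n(T)+z/2$. Given such a $\varphi$, the probability in the statement is at most
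\[
C\mathcal N(0)e^{-bz/2}+C\sum_{y\ge1}\mathcal N(y)e^{-b(z+y-1)}\le Ce^{-bz/4}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:slab}
Let $T\ge4$ be an integer, $h=1/T$ and $L\ge4T$. Let $X$ be a continuous centered Gaussian field on $[0,1]^D\times[0,h]$ with $\E(X_u-X_{u'})^2\le C_0L|u-u'|$. Suppose that its covariance differs by at most $C_0$ from one of the functions
\[
\textup{(I)}\quad\lambda(|u-u'|),\qquad\qquad\textup{(II)}\quad\max\{\lambda(|u-u'|)-\log T,\,0\}.
\]
Put
\[
\mu_L(h)=M_{D+1}(Lh)+\begin{cases}M_D(T)&\text{in case \textup{(I)}},\\ \gamma^{-1}(D\log T+\log\log T)&\text{in case \textup{(II)}}.\end{cases}
\]
Then $\Prob(\sup X>\mu_L(h)+z)\le Ce^{-cz}$ for $z\ge0$. If $L,T\to\infty$ with $T\le\log L$, then $\sup X=\mu_L(h)+O_{\Prob}(1)$.
\end{proposition}

\begin{proof}
In case (I) let $\varphi$ be the reference field on $[T]^D$, and in case (II) let $\varphi=0$. Let $\psi^v$, $v\in[T]^D$, be reference fields on $[R]^{D+1}$, with $R$ chosen below.

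\emph{Upper bound.} Take $R=\lceil Lh\rceil$. Divide the slab into cubes of side $h$, indexed by $v$, and each cube into $R^{D+1}$ cells, indexed by $i$. On each cell let $\zeta^{v,i}$ be a L\'evy Brownian motion that vanishes at a corner, with $\E(\zeta^{v,i}_u-\zeta^{v,i}_{u'})^2=C_0L|u-u'|$. For $u$ in the cell $(v,i)$, set
\[
X'_u=\varphi_v+\psi^v_i+\zeta^{v,i}_u+\kappa(u)g_{v,i}.
\]
The sum of the first three terms has variance $\E X_u^2+O(1)$. For a large constant $A$, we can thus choose a bounded $\kappa\ge0$ so that $X'$ and $X+Ag$ have equal variances.

Within one cell, the increments of $X'$ are at least as large as those of $X+Ag$. For different cells of one cube, $\lambda(|u-u'|)\ge\log(TR/|i-i'|)-C$. For different cubes, $\lambda(|u-u'|)\ge\log(T/|v-v'|)-C$. So for large $A$ the covariance of $X+Ag$ is everywhere at least that of $X'$. By Slepian's inequality, $\Prob(\sup X>t)\le2\Prob(\sup X'>t)$.

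The suprema of $\zeta^{v,i}+\kappa g_{v,i}$ over the cells are independent. By the inequalities of Dudley and Borell, each is stochastically dominated by $C+C\max(g'_{v,i},0)$. Hence $\sup X'$ is stochastically dominated by $\max_v(\varphi_v+\xi_v)+M_{D+1}(R)+C$, where
\[
\xi_v=\max\bigl\{\max_i\psi^v_i,\ \max_i(\psi^v_i+Cg'_{v,i})\bigr\}-M_{D+1}(R).
\]
Both fields inside the braces are logarithmic, so $\Prob(\xi_v>z)\le C(1+z)e^{-\gamma z}$ for $z\ge0$. In case (I), apply Lemma \ref{lem:noise} with $n=D$ and $\gamma_D<b<\gamma$. In case (II), a union bound over the $T^D$ cubes gives the estimate $C(1+z)e^{-\gamma z}$.

\emph{Lower bound.} Take $R=\lfloor Lh/A\rfloor$, with a new constant $A$, and restrict $X$ to the points $u=(hv,0)+hi/(2R)$. At distinct points, the covariance of $X$ is at most that of $\varphi_v+\psi^v_i$ plus a constant $C_1$. On the other hand,
\[
\kappa(u)^2\coloneqq\E X_u^2-\E(\varphi_v+\psi^v_i)^2=\log A+O(1).
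\]
Neither $C_1$ nor the $O(1)$ depends on $A$, so we can fix $A$ such that $\kappa(u)\ge\sqrt{C_1}$ everywhere. By Slepian's inequality, $\sup X$ stochastically dominates
\[
\max_{v,i}(\varphi_v+\psi^v_i+\kappa(u)g)\ge\max_{v,i}(\varphi_v+\psi^v_i)-C|g|.
\]
In case (I), choose first the $v$ that maximizes $\varphi_v$ and then the best $i$. By independence and Theorem \ref{th:DRZ}, the value obtained is $\mu_L(h)+O_{\Prob}(1)$.

In case (II), fix $z'>0$ and let $z=\gamma^{-1}(D\log T+\log\log T)-z'$. Eventually $1\le z\le\sqrt{\log R}$. By \eqref{eq:DRZlow}, the probability that no $\psi^v$ exceeds $M_{D+1}(R)+z$ is then at most $\exp(-cT^Dze^{-\gamma z})$. For large $L$ this is at most $\exp(-ce^{\gamma z'})$, which tends to $0$ as $z'\to\infty$.
\end{proof}

For Theorem \ref{th:tail} we need a lower bound beyond the range of \eqref{eq:DRZlow}.

\begin{lemma}\label{lem:LD}
If $\varphi$ is logarithmic on $[T]^n$ and $y>\gamma_n$ is fixed, then
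\[
\Prob(\max\varphi>y\log T)\ge T^{n-y^2/2+o(1)}.
\]
\end{lemma}

\begin{proof}
Let $t=y\log T$, let $E_v$ be the event $t<\varphi_v\le t+1$, and put $\mathcal Z=\sum_v\one_{E_v}$. Fix $v$ and define $\psi_{v'}=\varphi_{v'}-\E(\varphi_{v'}\mid\varphi_v)$. This field is independent of $\varphi_v$ and vanishes at $v$. On $E_v$,
\[
\varphi_{v'}\le t-y\log|v-v'|+C+\psi_{v'},\qquad v'\ne v.
\]
The increments of $\psi$ are no larger than those of $\varphi$. On $\{|v'-v|\le e^k\}$, $k\ge1$, they are thus dominated by those of a reference field on a box of side $\lceil3e^k\rceil$ plus independent noise of bounded variance. That field has at most $Ce^{nk}$ coordinates, of variance at most $k+C$. By the Sudakov--Fernique inequality,
\[
\E\max_{|v'-v|\le e^k}\psi_{v'}\le\sqrt{2(nk+C)(k+C)}\le\gamma_nk+C.
\]
Also $\E\psi_{v'}^2\le2k+C$ on this set. By Borell's inequality, given $E_v$, the probability that $\varphi_{v'}>t$ for some $v'$ with $e^{k-1}<|v'-v|\le e^k$ is at most $Ce^{-ck}$. Summing over large $k$ gives $\Prob(\mathcal Z\le C\mid E_v)\ge1/2$. Therefore
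\[
\Prob(\mathcal Z\ge1)=\sum_v\Prob(E_v)\,\E(\mathcal Z^{-1}\mid E_v)\ge c\sum_v\Prob(E_v)=T^{n-y^2/2+o(1)}.\qedhere
\]
\end{proof}

\section{The discrepancy of the harmonic ensemble. Proofs of Theorems \ref{th:harmonic} and \ref{th:tail}}\label{sec:harmonic}

Cover $\Omega$ by finitely many bi-Lipschitz images of $[0,1]^D$ of diameter at most $\rho_0/2$. Over each of them consider the radii $r=r_*\pm\rho_0\tau/2$, $0\le\tau\le1/2$, using only the minus sign on $\RP^d$. This gives finitely many \emph{patches} in $\U$, each parametrized by $[0,1]^D\times[0,1/2]$. Outside them $q\le1-c$, and on them
\begin{equation}\label{eq:profile}
1-C\tau^2\le\sqrt{q(r)}\le1-c\tau^2.
\end{equation}
Cut each patch into the slabs $h\le\tau\le2h$, for $h=1/4,1/8,\dots,h_{\min}$, where $4/L\le h_{\min}<8/L$. Add a last slab $0\le\tau\le h_{\min}$, for which we set $h=h_{\min}$.

By Proposition \ref{prop:cov}, the field $X$ satisfies the hypotheses of Proposition \ref{prop:slab} on every slab, with a common constant $C_0$. If $\Omega\ne\RP^d$, we are in case (I). On $\RP^d$ we are in case (II), because $\max(\bar\rho,1/L)$ is comparable to $\max(\rho,h)$ on each slab.

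\begin{proof}[Proof of Theorem \ref{th:harmonic}]
Let $h_0$ be the power of $2$ with $h_0\le(\log L)^{-1/2}<2h_0$. Substitution shows that, in both cases,
\[
\mu_L(h_0)=m_L+O(1).
\]
Write $h=2^jh_0$. The coefficient of $\log h$ in $\mu_L(h)$ is $\gamma-\gamma_D$ or $\gamma-D/\gamma$, and both are positive. The iterated logarithms change by $O(\log(2+|j|))$ between $h_0$ and $h$. Thus
\[
\mu_L(2^jh_0)\le m_L+C+\begin{cases}Cj&\text{if }j\ge0,\\-c_1|j|&\text{if }j<0,\end{cases}
\]
for some $c_1>0$.

Apply the upper bound of Proposition \ref{prop:slab} to $\pm X$ on every slab, with $z+c_1|j|$ in place of $z$. Outside an event of probability $Ce^{-cz}$, we obtain $|G|/\sigma_L\le|X|\le m_L+z+C$ on all slabs with $j\le0$. On those with $j>0$, \eqref{eq:profile} and $m_L\ge\log L$ give
\begin{align*}
\frac{|G|}{\sigma_L}&\le\Bigl(1-\frac{c4^j}{\log L}\Bigr)(m_L+z+Cj)\\
&\le m_L+z+Cj-c4^j\le m_L+z+C.
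\end{align*}
Outside the patches, use \eqref{eq:union} with $\eta=1/L$ and the variance bound of Proposition \ref{prop:cov}. It shows that $|G|/\sigma_L\le(\gamma-c)\log L$ there, with probability tending to $1$.

For the lower bound, take one slab with $j=0$. On it, $\sup X=m_L+O_{\Prob}(1)$ and $\sqrt q\ge1-C/\log L$. Altogether,
\begin{equation}\label{eq:Gtight}
\G/\sigma_L=m_L+O_{\Prob}(1).
\end{equation}
Theorem \ref{th:comparison} with $\varepsilon=1/\log N$ has $\delta=o(\sigma_L)$. Hence $\Disc/\sigma_L-m_L$ is tight and has the same subsequential limit laws as $\G/\sigma_L-m_L$.

It remains to bound the density of these laws. Nazarov's inequality \cite[Theorem 1]{CCKN} implies that a centered Gaussian vector $Z\in\R^p$ with all variances at least $s^2$ satisfies
\[
\Prob(t<\max Z_j\le t+\eta)\le\frac\eta s\bigl(\sqrt{2\log p}+2\bigr),\qquad t\in\R,\ \eta>0.
\]
Take the vector $Z$ in \eqref{eq:net} and delete the coordinates of variance less than $s^2=\frac12\sigma_L^2\log L$. By \eqref{eq:union} and \eqref{eq:Gtight}, this leaves the maximum unchanged with probability tending to $1$. Since $\log p\le C\log L$, each limit law gives mass at most $C\eta$ to every interval of length $\eta$.
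\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tail}]
By Theorem \ref{th:comparison} with $\varepsilon=1$ and large $M$, and by continuity of the exponent in $y$, it suffices to prove the estimate for $\G$. The upper bound is \eqref{eq:union} with $\eta=1/L$ and $s^2=\sigma_L^2(\log L+C)$.

For the lower bound, fix a slab with $h$ small and independent of $L$. In a cube of side $h$ inside it, take a grid of mesh $h/L$. In both cases (I) and (II), the restriction of $X$ to this grid is logarithmic on $[L]^{D+1}$, with a constant depending on $h$. By \eqref{eq:profile} and Lemma \ref{lem:LD},
\[
\Prob(\G>y\sigma_L\log L)\ge L^{D+1-y^2/(2(1-Ch^2)^2)+o(1)}.
\]
Let $L\to\infty$ and then $h\to0$. The last assertion follows from $N^{-M}=L^{-DM+o(1)}$.
\end{proof}

\section{The discrepancy of the projective ensemble. Proof of Theorem \ref{th:projective}}\label{sec:projective}

Let $\Theta$ have the probability density $|K(\theta)|^2a(\theta)/N$. Then $\sin^2(\Theta/2)$ has the beta distribution with parameters $d$ and $L+1$. Consequently,
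\[
\E\Theta\sim\frac{2\Gamma(d+1/2)}{\Gamma(d)\sqrt L}=\frac2{c_D\sqrt{\pi L}},\qquad\E\Theta^2=O(1/L).
\]
By \eqref{eq:polar} and Lemma \ref{lem:geometry}, $\E G_u^2\le\frac12Nc_Da(r)\E\Theta$, with equality up to $O(N/L)$ when $r\in J$. Thus $V\sim a_*N/\sqrt{\pi L}$. Corollary \ref{cor:general} with $z=\sqrt{\log L}$ now gives the upper bound for $\Disc$.

For the lower bound, choose $L^{(D+1)/2-o(1)}$ parameters $u$ with $|r-r_*|\le1/\log L$ and mutual distances between $L^{-1/2}\log L$ and $\rho_0$. The variables $G_u$ have variances $(1+o(1))V$. By Lemma \ref{lem:geometry}, two distinct ones satisfy
\[
|\E G_uG_{u'}|\le CN\rho(u,u')^{-1/2}\,\E\Theta^{3/2}\le CV(\log L)^{-1/2}.
\]
The Sudakov--Fernique inequality, used to compare with independent Gaussians, gives $\E\G\ge(1-o(1))\sqrt{(D+1)V\log L}$. By Borell's inequality, $\G=\E\G+\sqrt V\,O_{\Prob}(1)$. Theorem \ref{th:comparison} with $\varepsilon=1/\log N$ transfers the lower bound to $\Disc$. Since $D=2d$, the proof is complete.\qed

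\end{document}
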